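# Robust Approximate Echo Chambers under the FJ Model with Uncertain Weights: A Rescaling-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Friedkin–Johnsen (FJ) model on an undirected network, a group agrees exactly for all edge weights only when one agent screens it from the stubborn agents. A single extra edge can destroy this property, and real echo chambers agree only approximately. We study the largest within-group variance of the final opinions when all weights are known up to a factor $K$. For connected undirected networks with symmetric weights, we bound this variance from above and below using a semidefinite program and an explicit exposure ratio, with constants independent of the network. The program seeks a rescaling of the edges that makes the groups tightly knit while keeping the original routes of influence efficient. When the exposure ratio is bounded, the worst-case variance tends to zero if and only if the value of the program does. When the weight ratios are polynomially bounded, the two have the same best polynomial decay exponent, optimised over $K>1$ and over the tolerance of the rescaling. We also give a necessary and sufficient condition for arbitrary digraphs with no oblivious agents and a bounded influence horizon. Without restrictions of this kind the problem is NP-hard. The main tool is a dimension-free converse to the scaled small-gain bound for static scalar uncertainty.

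## I. INTRODUCTION

Echo chambers are groups of users whose opinions stay close together while the wider population may disagree. The FJ model [1] is a natural setting in which to ask how a network produces them. The graph of a social network can often be observed, but tie strengths and stubbornness are hard to measure. A structural explanation of echo chambers should therefore survive errors in these parameters.

Shrinate, Tripathy and Behera [2] give such an explanation for exact agreement. If every path from the influential agents to a group passes through one *locally topologically persuasive* (LTP) agent, then the group agrees for all weights. This condition says nothing once a second route into the group appears, however weak that route is.

Good connectivity is a second mechanism. A population that mixes quickly compared with the weight of its stubborn agents nearly agrees [3], [4]. Neither mechanism contains the other, and some networks show robust approximate agreement with neither (Example 2). We ask what all robust approximate echo chambers have in common.

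*Related Literature:* Exact opinion clusters under the FJ model are studied in [2], [5], [6]. The works [3], [4] give sufficient conditions for approximate agreement. Worst cases over initial opinions are considered in [7], [8], and the sensitivity of polarisation to changes of weights is examined in [9]. None of these gives a necessary condition for approximate agreement under uncertain weights.

In robust control, worst cases over diagonal uncertainty are bounded by diagonal scaling [10]. Scaling is known to be exact for time-varying or operator-valued uncertainty [11], [12] and for positive systems [13]. Unknown edge weights are static scalars, and their effect on a difference of opinions has no fixed sign. For static uncertainty, Treil [14] showed that the scaling test for robust stability can be conservative by an unbounded factor. Thus these results do not provide the converse that we need.

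*Contributions:* We show that the two mechanisms are cases of one condition: the groups become well connected, relative to the total stubbornness, after a *neutral rescaling* of the edges. The results are as follows.

- *Conditions for undirected networks:* For connected networks with symmetric weights, Theorem 1 gives two-sided bounds on the worst-case variance. The condition is necessary and sufficient when the exposure ratio is bounded. For polynomially bounded weight ratios, which includes all unweighted graphs, it determines the polynomial decay exponent in the limit of small uncertainty (Corollary 1).
- *A converse to the scaled small-gain bound:* For any linear interconnection, once the scaled norm may grow by a factor depending only on $\varepsilon$, the normalised scaling bound is at most a constant times the normalised static worst case to the power $1-\varepsilon$ (Theorem 2). To our knowledge this dimension-free converse is new.
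- *Conditions for digraphs:* A semidefinite condition is necessary and sufficient on arbitrary digraphs with no oblivious agents and a bounded influence horizon (Theorem 3).
- *Complexity:* The undirected condition can be evaluated in polynomial time. The unrestricted problem is NP-hard in both models (Theorem 4).

**Organisation of the Paper:** Sec. II collects notation and standard facts. Sec. III formulates the problem. Sec. IV states the results, and Sec. V concludes. The proofs are in the Appendix.

## II. NOTATIONS AND PRELIMINARIES

**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The vector $\mathbf e_i$ is the $i$th basis vector, $\mathbf e_0=0$, and $\mathbf 1$ is the all-ones vector. Absolute values, products, powers and inequalities of vectors are entrywise. When convenient, we identify a diagonal matrix with its diagonal. The semidefinite order is written $\preceq$.

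**Graph Preliminaries:** Consider a connected graph on $\{0,1,\dots,n\}$ with edge set $\mathcal E$ and positive weights $c$. Orient the edges, with those at node $0$ pointing towards it. The incidence matrix $N\in\mathbb R^{\mathcal E\times n}$ has the row $(\mathbf e_i-\mathbf e_j)^T$ for the edge $(i,j)$. Put $C=\operatorname{diag}(c)$ and $L_c=N^TCN$.

The *current* for an injection $d\in\mathbb R^n$ is $j=CNL_c^{-1}d$. By Thomson's principle [15], it minimises the energy $\sum_e j_e^2/c_e$ among all flows with $N^Tj=d$.

**Analytic Preliminaries:** We use four standard facts.

**(F1)** If $X^2=X$ and $X\neq 0,I$, then $\|I-X\|=\|X\|$ [16].

**(F2)** For positive diagonal $\Omega_1,\Omega_2$ and $\tau\in[0,1]$, the three-lines theorem gives
$$\|\Omega_1^\tau X\Omega_2^{-\tau}\|\le\|X\|^{1-\tau}\|\Omega_1X\Omega_2^{-1}\|^\tau .$$

**(F3)** Let $\varphi$ be analytic near the half-disc $\{|\zeta|\le R,\ \operatorname{Im}\zeta\ge0\}$, where $R=1+\sqrt2$. If $|\varphi|\le M_1$ on the half-disc and $|\varphi|\le M_2$ on its diameter, then $|\varphi(\mathrm i)|\le\sqrt{M_1M_2}$. This is the two-constants theorem [17], since the diameter has harmonic measure $1-\frac4\pi\arctan\frac1R=\frac12$ at $\mathrm i$.

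**(F4)** A norm is *monotone* if $|y|\le|y'|$ implies that $y$ has norm at most that of $y'$. Let $X$ be a real matrix with $\|Xy\|_b\le M\|y\|_a$ for monotone norms $\|\cdot\|_a$ and $\|\cdot\|_b$. Then, for any real vectors $h_1,\dots,h_k$,
$$\Big\|\Big(\sum_i (Xh_i)^2\Big)^{1/2}\Big\|_b\le 2M\,\Big\|\Big(\sum_i h_i^2\Big)^{1/2}\Big\|_a .$$
This is Krivine's form of Grothendieck's inequality [18, Thm. 1.f.14], together with the fact that the real Grothendieck constant is below $2$ [19].

## III. ROBUST OPINION CLUSTERS IN THE FJ MODEL

### A. FJ model

The opinions of $n$ agents evolve as
$$x(k+1)=(I-\beta)Wx(k)+\beta x(0),\tag{1}$$
where $W$ is row-stochastic and $\beta$ is diagonal with entries in $[0,1]$. The stubborn agents form the set $\mathcal S=\{i:\beta_i>0\}$.

Except where digraphs are specified, the network is undirected and connected, with $n\ge2$ and $\mathcal S\ne\emptyset$. We add a node $0$ and join it to each stubborn agent by an *anchor edge*. Positive weights $c$ on all edges define
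$$w_{ij}=\frac{c_{ij}}{\sum_{k\ge1}c_{ik}},\qquad \beta_i=\frac{c_{i0}}{\sum_{k\ge0}c_{ik}},$$
where absent edges have weight zero. This is the usual symmetric form of the model [20].

Let $u$ list the initial opinions of the stubborn agents. Let $\bar u\in\mathbb R^{\mathcal E}$ equal $u$ on the anchor edges and zero elsewhere. The final opinions are
$$x^*(c,u)=L_c^{-1}N^TC\bar u .$$
They minimise $\sum_e c_e(Nx-\bar u)_e^2$.

### B. Approximate multiconsensus

Fix disjoint groups $\mathcal V_1,\dots,\mathcal V_z$ of agents, not all singletons. They may partition the network or consist of a single candidate chamber. With $\bar x_h$ the mean opinion in $\mathcal V_h$, define the within-group variance
$$\operatorname{var}(x)=\frac1{\sum_h|\mathcal V_h|}\sum_h\sum_{i\in\mathcal V_h}(x_i-\bar x_h)^2=\|Qx\|^2,$$
where $Q$ is the corresponding scaled centring matrix.

**Definition 1.** For nominal weights $c$ and $K>1$, the *robust spread* of the groups is
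$$\Delta_K=\max\{\operatorname{var}(x^*(c',u)):\ c\le c'\le Kc,\ u\in[-1,1]^{\mathcal S}\}.$$

Both tie strengths and stubbornness are uncertain here. For $c=\mathbf 1$, the spread depends only on $K$, the graph, the stubborn set and the groups. The equality $\Delta_K=0$ says that every group is an opinion cluster in the sense of [2] for all admissible weights.

Agreement at the nominal weights does not imply a small spread. On a unit-weight four-cycle with two opposite stubborn agents, the other two agents agree, but changing one of their ties separates them.

Good connectivity is measured by
$$P(c)=\max_{x\neq0}\frac{\operatorname{var}(x)}{x^TL_cx},\qquad B(c)=\sum_{s\in\mathcal S}c_{s0},\qquad \Lambda(c)=P(c)B(c).$$
We call $\Lambda=\Lambda(c)$ the *exposure ratio*. By Cauchy–Schwarz,
$$x^{*T}L_cx^*=\sum_s c_{s0}u_sx_s^*\le\sqrt{B(c)\,x^{*T}L_cx^*}.$$
Hence $\operatorname{var}(x^*)\le\Lambda$, and so $\Delta_K\le K\Lambda$.

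For the whole population of a regular graph, $\Lambda$ is at most the relaxation time multiplied by the relative stubborn weight. Thus $\Lambda\to0$ is a form of the high fluidity condition of [3].

## IV. CONDITIONS FOR ROBUST OPINION CLUSTERS

### A. Neutral rescalings

A group behind an LTP agent can have a large exposure ratio. However, its ties can be strengthened without limit while no current changes. The next definition relaxes this property.

**Definition 2.** Let $\lambda\ge1$. Positive weights $\tilde c$ are a *$\lambda$-neutral rescaling* of $c$ if, for every injection, the currents $j$ under $c$ and $\tilde j$ under $\tilde c$ satisfy
$$\sum_e \frac{j_e^2}{\tilde c_e}\le\lambda^2\sum_e\frac{\tilde j_e^{\,2}}{\tilde c_e}.$$
The *rescaled exposure* at tolerance $\lambda$ is
$$\Gamma_\lambda=\inf\{\Lambda(\tilde c):\ \tilde c\text{ is a $\lambda$-neutral rescaling of }c\}.$$

In words, the old currents remain within a fixed factor of optimal for the new weights. The ratios $\tilde c_e/c_e$ may span many orders of magnitude. Taking $\tilde c=c$ gives $\Gamma_\lambda\le\Lambda$.

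**Example 1 (LTP agents).** Suppose that an agent $p$ lies on every path from $\mathcal S$ to a group. Multiply by $t$ the weights of all edges incident to the agents that $p$ separates from node $0$. Each cycle is scaled either entirely or not at all, so Kirchhoff's laws give the same currents as before. The rescaling is therefore $1$-neutral. It leaves $B$ unchanged and makes $P=O(1/t)$, so $\Gamma_1=0$. For several such groups, scale the union of the corresponding edge sets.

**Example 2 (a ladder).** Take a ladder with $\ell$ rungs and unit weights. The ends of the first rung are stubborn, and the group is the far half of the ladder. There is no LTP agent, and $\Lambda$ grows linearly in $\ell$.

Give the edges at distance $k$ from node $0$ the weight $\tilde c_e=(1+t)^k$. For a small absolute constant $t>0$, this rescaling is $2$-neutral (see the Appendix). Hence $\Gamma_2=O(\ell(1+t)^{-\ell/2})$. By Theorem 1(iii) below, $\Delta_K$ decays exponentially in $\ell$ for every $K$.

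### B. Formation of approximate opinion clusters

**Theorem 1.** *Consider a connected undirected network with symmetric weights and at least one stubborn agent. Let $K>1$ and $\eta=(K-1)/(K+1)$.*

*(i) (Sufficiency) If $1\le\lambda<1/\eta$, then*
$$\Delta_K\le\frac{\lambda^2}{(1-\eta\lambda)^2}\,\Gamma_\lambda .$$

*(ii) (Necessity) If $\varepsilon\in(0,1)$ and $\lambda\ge600\,\varepsilon^{-23}/\eta$, then*
$$\Gamma_\lambda\le4^8\,\Lambda^{\varepsilon}\,\Delta_K^{1-\varepsilon}.$$

*(iii) (One tolerance for every $K$) With $p=4\log_2(600/\eta)$,*
$$4^{-8}\Big(\frac{\Gamma_2}{\Lambda}\Big)^{p}\ \le\ \frac{\Delta_K}{\Lambda}\ \le\ (K+1)^2\Big(\frac{4\Gamma_2}{\Lambda}\Big)^{1/K}.$$

No constant depends on the number of agents, their degrees, the number of stubborn agents or the groups. Part (i) is a small-gain argument. The main content is (ii) and the lower bound in (iii).

For a sequence of networks with $n\to\infty$ and a nonnegative quantity $y$, write
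$$\operatorname{rate}(y)=\liminf\frac{\log(1/y)}{\log n}.$$

**Corollary 1.** *Consider a sequence of networks as in Theorem 1, each with its own groups.*

*(a) If $\Lambda$ is bounded, the following are equivalent: $\Delta_K\to0$ for some $K>1$; $\Delta_K\to0$ for every $K>1$; and $\Gamma_2\to0$.*

*(b) If $n\to\infty$ and $\max_e c_e/\min_e c_e$ is bounded by a polynomial in $n$, then*
$$\sup_{K>1}\operatorname{rate}(\Delta_K)=\sup_{\lambda\ge1}\operatorname{rate}(\Gamma_\lambda).$$

The quantity $P(c)$ is at most the largest effective resistance between two members of one group. So (a) applies whenever these resistances and the total stubborn weight are bounded. Part (b) applies to every growing sequence of connected unweighted graphs.

With the whole population as one group, the corollary is a converse to the fluidity mechanism. Under the hypothesis of (a), a population is robustly homogeneous exactly when some $2$-neutral rescaling of it has vanishing exposure ratio.

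The exact case recovers the LTP condition of [2], [5].

**Corollary 2.** *In the setting of Theorem 1, the following are equivalent: $\Delta_K=0$; $\Gamma_1=0$; and for each group, some single agent lies on every path from $\mathcal S$ to that group.*

**Remark 1 (several topics).** Let opinions lie in $\mathbb R^d$ with $\|u_s\|\le1$. Give each edge a symmetric matrix weight with $c_eI\preceq C_e\preceq Kc_eI$, and let $x^*$ minimise the corresponding quadratic energy. The upper bounds on $\Delta_K$ in Theorem 1 hold unchanged for every $d$. Thus, for bounded $\Lambda$, robust agreement on one topic under a $1\%$ uncertainty already forces asymptotic agreement on any number of coupled topics under any fixed $K$.

### C. A converse to the scaled small-gain bound

Let $U$ be a real square matrix, $G$ a real matrix with as many rows, and $a\ge0$ a vector. Define the worst-case gain and its scaling bound by
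$$\sigma(\eta)=\sup\{\|G^T(I+ZU)^{-1}y\|:\ Z\text{ real diagonal},\ \|Z\|\le\eta,\ y\text{ real},\ |y|\le a\},$$
$$\psi(\lambda)=\inf\{\|G^T\Omega^{-1}\|\,\|\Omega a\|:\ \Omega\text{ positive diagonal},\ \|\Omega U\Omega^{-1}\|\le\lambda\}.$$
An infimum over the empty set is $\infty$.

**Theorem 2.** *Let $\lambda>0$ satisfy $\psi(\lambda)<\infty$, and put $\sigma_0=\sigma(1/(2\lambda))$. Then:*

*(a) $\sigma(\eta)\le\psi(\lambda)/(1-\eta\lambda)$ whenever $\eta\lambda<1$;*

*(b) $\psi(600\lambda)\le4\,\psi(\lambda)^{3/4}\sigma_0^{1/4}$;*

*(c) $\psi(600\,\varepsilon^{-23}\lambda)\le4^4\,\psi(\lambda)^{\varepsilon}\sigma_0^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.*

Part (a) is classical [10]. Parts (b) and (c) are consistent with [14], because they never reduce the scaled norm of $U$. They let this norm grow by a constant factor in exchange for a nearly optimal input–output factor.

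### D. Conditions for arbitrary digraphs

Now let $(W,\beta)$ be arbitrary, and assume that there are no oblivious agents. That is, every agent is stubborn or is reached by a path from a stubborn agent.

Give agent $i$ a link $(i,j)$ of weight $(1-\beta_i)w_{ij}$ and an anchor link $(i,0)$ of weight $\beta_i$, omitting links of weight zero. Each link weight $c_e$ may be multiplied *independently* by a factor in $[1,K]$. The weights of each agent are then normalised to sum to one. Define $\Delta_K$ as before.

Let $N$ be the incidence matrix of the links, and let $J$ have the column $c_e\mathbf e_i$ for $e=(i,j)$. Then $L=JN=I-(I-\beta)W$. Define $\psi$ using
$$U=I-NL^{-1}J,\qquad G^T=QL^{-1}J,\qquad a=\text{the indicator of the anchor links}.\tag{2}$$

The *influence horizon* is $H=\max_i(L^{-1}\mathbf 1)_i\ge1$. It is the largest expected number of steps taken by a random walk along the links to reach node $0$. For example, $H\le1/\min_i\beta_i$ when all agents are stubborn.

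**Theorem 3.** *Consider an arbitrary digraph with no oblivious agents. Let $K>1$, $\eta=(K-1)/(K+1)$ and $\varepsilon\in(0,1)$.*

*(i) If $\eta\lambda<1$, then $\Delta_K\le\psi(\lambda)^2/(1-\eta\lambda)^2$.*

*(ii) If $\lambda\ge2400H\varepsilon^{-23}/\eta$, then $\psi(\lambda)^2\le4^8(2H^2)^\varepsilon\Delta_K^{1-\varepsilon}$.*

*(iii) Along a sequence of such digraphs with bounded $H$, the following are equivalent: $\Delta_K\to0$ for some $K>1$; $\Delta_K\to0$ for every $K>1$; and $\psi(\lambda)\to0$ for some fixed $\lambda$.*

### E. Time complexity of verifying the conditions

For an undirected network, put $A=C^{1/2}N$ and
$$U=I-AL_c^{-1}A^T,\qquad G^T=QL_c^{-1}A^T,\qquad a_e=\begin{cases}\sqrt{c_e}&e\text{ an anchor edge},\\0&\text{otherwise}.\end{cases}\tag{3}$$
Write $Y=\operatorname{diag}(\tilde c_e/c_e)$. By Lemma 2 in the Appendix,
$$\Gamma_\lambda=\inf\{a^TYa:\ A^TYA\succeq Q^TQ,\ \ UYU\preceq\lambda^2Y,\ \ Y\succ0\text{ diagonal}\}.$$
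This is a semidefinite program with one variable per edge. For $\lambda\ge2$, the matrix $Y=2P(c)I$ is strictly feasible.

The variables can also be bounded. By transposition, the second constraint is equivalent to the same constraint on $Y^{-1}$. So replacing $Y$ by $(Y^{-1}+I/t)^{-1}\preceq tI$ preserves neutrality and does not increase $B$. The quantity $P$ is the largest energy of a current with injection $Q^T\xi$, $\|\xi\|=1$. These injections have $\ell^1$-norm at most $1$, so their currents are at most $1$ on every edge. By Thomson's principle, the replacement increases $P$ by at most $|\mathcal E|/(t\min_e c_e)$.

Hence, for rational data and $\lambda\ge2$, the ellipsoid method computes $\Gamma_\lambda$ within error $\delta$ in time polynomial in the input size and $\log(1/\delta)$. For digraphs, $\psi(\lambda)^2$ is likewise a semidefinite program, with the constraints $Y\succeq GG^T$ and $U^TYU\preceq\lambda^2Y$.

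**Theorem 4.** *Fix $K>1$ and $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish $\Delta_K\ge1/2$ from $\Delta_K\le\varepsilon$, even with two stubborn agents and one group of two agents. This holds in the directed model, and in the undirected model with nominal weights given in binary.*

Consequently, unless P $=$ NP, no polynomial-time computable quantity tends to zero along exactly the same sequences as $\Delta_K$. Some restriction, such as our bounds on $\Lambda$ or $H$, is needed.

### F. Discussion

An LTP agent allows the rescaling to jump at a single node. In a well-connected community no rescaling is needed. In the ladder, the rescaling grows gradually over many edges, so a whole region does the work of an LTP agent. Corollary 1 shows that, under its hypotheses, rescalings account for all robust approximate agreement.

The results have three limitations. The constants are large and have not been optimised. For unbounded $\Lambda$ and large $K$, the bounds need not decide whether $\Delta_K\to0$. Finally, we characterise agreement within groups, and do not require different groups to stay apart for all admissible weights.

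## V. CONCLUSIONS

For connected undirected networks with bounded exposure ratio, groups agree asymptotically under uncertain symmetric weights exactly when a neutral rescaling makes their exposure vanish. For polynomially bounded weight ratios, the same construction gives the decay exponent under small uncertainty. An analogous semidefinite condition holds on digraphs with no oblivious agents and a bounded horizon. These results follow from a dimension-free converse to the scaled small-gain bound. It remains open to characterise agreement for every $K$ on unweighted graphs whose exposure ratio is unbounded.

## APPENDIX

We first translate the network problem into the setting of Theorem 2.

**Lemma 1.** *With the data (3) in the undirected model, or (2) in the directed model, $\Delta_K=\sigma(\eta)^2$ for $\eta=(K-1)/(K+1)$.*

*Proof.* The admissible weights are exactly $c'_e=(1+\eta)c_e/(1+Z_e)$ with $|Z_e|\le\eta$. In the undirected model, put $J=A^T$ and $y=C^{1/2}\bar u$. In the directed model, put $A=N$ and $y=\bar u$. In both cases $y$ ranges over $|y|\le a$, and $x^*$ solves
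$$J(I+Z)^{-1}(y-Ax)=0 .$$
The matrix $J(I+Z)^{-1}A$ is a nonsingular grounded Laplacian. So this equation has a unique solution $x$ for every $y\in\mathbb R^{\mathcal E}$.

Put $r=(I+Z)^{-1}(y-Ax)$. Then $Jr=0$, so $Ur=r$ and $G^Tr=0$. Also $UA=0$ and $G^TA=Q$. Therefore
$$(I+ZU)(Ax+r)=Ax+(I+Z)r=y .$$
Thus $I+ZU$ is onto, hence invertible, and $G^T(I+ZU)^{-1}y=G^T(Ax+r)=Qx$. ∎

**Lemma 2.** *In the undirected model, let $\lambda\ge1$ and $\Omega=\operatorname{diag}(\tilde c_e/c_e)^{1/2}$. Then $\tilde c$ is $\lambda$-neutral if and only if $\|\Omega U\Omega^{-1}\|\le\lambda$. Moreover, $\|U\|\le1$, $\|G\|^2\|a\|^2=\Lambda$, and*
$$\Gamma_\lambda\le\psi(\lambda)^2\le\lambda^2\Gamma_\lambda .$$

*Proof.* The matrix $\Pi=I-U=AL_c^{-1}A^T$ is an orthogonal projection, so $\|U\|\le1$. Let $j'$ be any flow, and let $j$ be the current under $c$ with the same injection. With $\tilde C=\operatorname{diag}(\tilde c)$,
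$$\tilde C^{-1/2}j=\Omega^{-1}\Pi\Omega\,\tilde C^{-1/2}j'.$$
By Thomson's principle, neutrality is therefore equivalent to $\|\Omega^{-1}\Pi\Omega\|\le\lambda$. Transposition and (F1) give the first claim. If $U=0$, both conditions always hold.

Next, $\|\Omega a\|^2=B(\tilde c)$, $x^TL_{\tilde c}x=\|\Omega Ax\|^2$ and $Q=G^TA$. Hence $P(\tilde c)\le\|G^T\Omega^{-1}\|^2$.

Conversely, let $\tilde c$ be $\lambda$-neutral. For any $y$, the vector $x=L_c^{-1}A^T\Omega^{-1}y$ satisfies
$$Qx=G^T\Omega^{-1}y,\qquad \|\Omega Ax\|=\|\Omega\Pi\Omega^{-1}y\|\le\lambda\|y\|.$$
Hence $\|G^T\Omega^{-1}\|^2\le\lambda^2P(\tilde c)$. Taking infima gives the displayed bounds. The case $\Omega=I$, $\lambda=1$ gives $\|G\|^2\|a\|^2=\Lambda$. ∎

**Proof of Theorem 1:** We use Theorem 2, which is proved independently below. Part (i) follows from Theorem 2(a) and Lemmas 1 and 2.

For (ii), note that $\psi(1/\eta)^2\le\Lambda$ and $\sigma(\eta/2)^2\le\Delta_K$. Apply Theorem 2(c) at $1/\eta$, and use that $\psi$ is nonincreasing.

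For (iii), replace a feasible $\Omega$ by $\Omega^\tau$ and apply (F2) to $U$, $G^T$ and $a$. For $\lambda\ge1$ and $\tau\in(0,1]$, this gives
$$\frac{\psi(\lambda^\tau)^2}{\Lambda}\le\Big(\frac{\psi(\lambda)^2}{\Lambda}\Big)^\tau.\tag{4}$$
Theorem 2(b) gives $\psi(600/\eta)^2/\Lambda\le16(\Delta_K/\Lambda)^{1/4}$. Apply (4) with $\tau=1/\log_2(600/\eta)$ to obtain
$$\Gamma_2/\Lambda\le\big(16(\Delta_K/\Lambda)^{1/4}\big)^\tau .$$
This is the lower bound.

For the upper bound, (4) gives $\psi(2^{1/K})^2/\Lambda\le(4\Gamma_2/\Lambda)^{1/K}$. Since $\eta\le e^{-2/K}$, we have
$$\eta\,2^{1/K}\le e^{-1/K}\le K/(K+1).$$
Theorem 2(a) completes the proof.

For Remark 1, tensor $A,U,G,\Omega$ with $I_d$. The calculation in Lemma 1 holds with the block-diagonal matrix $Z$ whose blocks are $(1+\eta)c_eC_e^{-1}-I$. This matrix has norm at most $\eta$ and commutes with $\Omega\otimes I_d$. The proof of Theorem 2(a) uses only these two properties of $Z$. ∎

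**Proof of Corollary 1:** Theorem 1(iii) gives
$$\Gamma_2\le4^{8/p}\Lambda^{1-1/p}\Delta_K^{1/p},\qquad \Delta_K\le(K+1)^2\Lambda^{1-1/K}(4\Gamma_2)^{1/K}.$$
This proves (a).

For (b), Cauchy–Schwarz along a path to node $0$ gives $x_i^2\le n\,x^TL_cx/\min_ec_e$. Also $B\le n\max_ec_e$, so $\Lambda\le n^q$ for some fixed $q$. By Theorem 1(i), each $\lambda$ admits a $K>1$ with $\operatorname{rate}(\Delta_K)\ge\operatorname{rate}(\Gamma_\lambda)$. By Theorem 1(ii), each $K$ and $\varepsilon$ admit a $\lambda$ with
$$\operatorname{rate}(\Gamma_\lambda)\ge(1-\varepsilon)\operatorname{rate}(\Delta_K)-\varepsilon q .$$
Let $\varepsilon\to0$. ∎

**Proof of Corollary 2:** The path condition implies $\Gamma_1=0$ by Example 1. This implies $\Delta_K=0$ by Theorem 1(i).

Suppose that $\Delta_K=0$. Since $Qx^*$ is rational in the weights, it vanishes for all positive weights. If the path condition fails for a group, Menger's theorem gives two vertex-disjoint paths from $\mathcal S$ to that group. Give these paths and the anchor edges at their starting points weight $1$. Give the starting points initial opinions $1$ and $-1$, and let all other weights tend to zero.

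The minimum of $\sum_ec_e(Nx-\bar u)_e^2$ then tends to zero. So the opinions on the two paths tend to $1$ and $-1$, a contradiction. ∎

**Verification of Example 2:** Let the columns of $F$ be the signed indicators of the squares of the ladder and of the triangle through node $0$. They form a basis of the cycle space, so $U=F(F^TF)^{-1}F^T$. Diagonal dominance gives $2I\preceq F^TF\preceq6I$.

Let the diagonal matrix $\Xi$ assign to each of these cycles the value of $\Omega$ on one of its edges. Put $F_1=\Omega F\Xi^{-1}$ and $F_2=\Omega^{-1}F\Xi$. Each row and column of $F$ has at most four nonzero entries, so $\|F_i-F\|=O(t)$ uniformly in $\ell$. Therefore
$$\Omega U\Omega^{-1}=F_1(F_2^TF_1)^{-1}F_2^T=U+O(t),$$
and Lemma 2 applies for small $t$. ∎

The next lemma is the main step towards Theorem 2. The Taylor series of a static transfer function contains only products with the *same* diagonal matrix in every position, and different orderings of the coordinates may cancel. The lemma bounds products with a *different* diagonal matrix in each position. As in classical proofs of Bloch's theorem, we maximise a quantity weighted by the distance to the boundary.

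**Lemma 3.** *Let the matrix $U$ and the vectors $f,g$ have norm at most $1$, and let $t_0\in\mathbb C$. Suppose that*
$$T(Z)=t_0+g^TZ(I-UZ)^{-1}f$$
*satisfies $|T(Z)|\le\kappa$ for all complex diagonal $Z$ with $\|Z\|\le1/2$. Then, for all $k\ge1$ and all diagonal $D_1,\dots,D_k$ of norm at most $1$,*
$$|g^TD_kUD_{k-1}\cdots UD_1f|\le2\cdot50^{k-1}\sqrt\kappa .$$

*Proof.* For $\|Z\|\le1/2$, put
$$f_Z=(I-UZ)^{-1}f,\qquad g_Z^T=g^T(I-ZU)^{-1},\qquad U_Z=(I-UZ)^{-1}U .$$
All three have norm at most $2$. The derivatives in a diagonal direction $D$ are
$$\partial T=g_Z^TDf_Z,\qquad\partial f_Z=U_ZDf_Z,\qquad\partial U_Z=U_ZDU_Z,\qquad\partial g_Z^T=g_Z^TDU_Z.\tag{5}$$

*Step 1: an extremal configuration.* A *configuration of length $k$* is a tuple $(Z,D_1,\dots,D_k)$ of complex diagonal matrices with $|Z|+|D_l|\le1/2$ entrywise for each $l$. Put
$$v=|g_Z^TD_kU_Z\cdots U_ZD_1f_Z|,\qquad\nu=\|D_1f_Z\|.$$
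The *score* of the configuration is $25^{-k}v/\sqrt\nu$, or zero if $\nu=0$.

Since $\|D_lU_Z\|\le1$, we have $v\le2\nu$. Also $\nu\le1$. So the score is continuous and at most $2\cdot25^{-k}$, and it attains a maximum $\Theta$ over all lengths. We may assume that $\Theta>0$.

We claim that a maximiser has length $1$. Suppose instead that it has length $k\ge2$, and keep $v,\nu$ for its values. Write
$$\hat f=f_Z,\quad\hat g=g_Z,\quad\hat U=U_Z,\quad b=\tfrac12-|Z|,\quad h=D_1\hat f .$$
Let $t>0$, $j\ge0$, $|D'_1|,\dots,|D'_j|\le b$ and $|y|\le t\,b\,|\hat f|$. Then $y/t=D'_0\hat f$ for some diagonal $D_0'$ with $|D'_0|\le b$. Comparing $(Z,D'_0,\dots,D'_j)$ with the maximiser gives
$$|\hat g^TD'_j\hat U\cdots D'_1\hat Uy|\le25^{\,j+1-k}\,v\,\sqrt{t\|y\|/\nu}.\tag{6}$$
We will absorb a fraction of $D_1$ into $Z$ and obtain a shorter configuration with a larger score.

*Step 2: trimming $D_2$.* Set to zero the entries of $D_2$ at the coordinates where $|\hat f|>|\hat Uh|$. This removes from $D_2\hat Uh$ a vector $y$ with $|y|\le b|\hat f|$ and $\|y\|\le\nu$. By (6) with $j=k-2$ and $t=1$, the product defining $v$ changes by at most $v/25$.

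From now on $D_2$ denotes the trimmed matrix. It satisfies
$$|\hat g^TD_k\hat U\cdots D_2\hat Uh|\ge\tfrac{24}{25}v,\qquad\|D_2\hat f\|\le\|D_2\hat Uh\|\le\nu.\tag{7}$$

*Step 3: choosing the fraction.* For a diagonal $\rho$ with entries in $[0,1]$ and for $2\le l\le k$, define
$$D_l^\rho=(I-\rho)D_l,\qquad p_l=\hat UD_{l-1}\cdots\hat UD_2\hat Uh,\qquad q_l=\hat UD_l^\rho\cdots\hat UD_2^\rho\hat f .$$
Here $p_2=\hat Uh$. Since $\|b\hat U\|\le1$, (7) gives $\|bp_l\|\le\nu$ and $\|bq_l\|\le\nu$. Hence the vector
$$m(\rho)=\sum_{l=2}^k25^{1-l}\,b\,(|p_l|+|q_l|)$$
has norm at most $\nu/12$.

Consider the map that sends $\rho$ to the diagonal matrix with entries $|h_e|/(|h_e|+m_e(\rho))$ where $h_e\ne0$, and zero elsewhere. It is a continuous map of a cube to itself, so Brouwer's theorem gives a fixed point. Fix this $\rho$. Then
$$\rho\,m\le|h|,\qquad(I-\rho)|h|\le m.\tag{8}$$

Define the row vectors $r_l=\hat g^TD_k^\rho\hat U\cdots D_{l+1}^\rho\hat U$ for $1\le l\le k$, with $r_k=\hat g^T$. For $l\ge2$, the vectors $\rho D_lp_l$ and $\rho D_1q_l$ have norm at most $\nu$. By (8), both are bounded entrywise in modulus by $25^{l-1}|h|\le25^{l-1}b|\hat f|$. So (6) with $j=k-l$ and $t=25^{l-1}$ gives
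$$|r_l\rho D_lp_l|\le5^{1-l}v,\qquad|r_l\rho D_1q_l|\le5^{1-l}v.\tag{9}$$
Similarly, (8) and (6) with $j=k-1$ and $t=1$ give
$$|r_1(I-\rho)h|\le v/\sqrt{12}.\tag{10}$$

*Step 4: shortening.* For $|\zeta|\le1$, put $Z'=Z+\zeta\rho D_1$. Since
$$|Z'|+|D_l^\rho|\le|Z|+\rho b+(I-\rho)b=\tfrac12,$$
the tuple $(Z',D_2^\rho,\dots,D_k^\rho)$ is a configuration of length $k-1$. Consider the analytic function
$$\varphi(\zeta)=g_{Z'}^TD_k^\rho U_{Z'}\cdots U_{Z'}D_2^\rho f_{Z'} .$$
By (5) and the product rule,
$$\varphi'(0)=r_1\rho h+\sum_{l=2}^kr_l\rho D_1q_l .$$
Replacing $D_l^\rho$ by $D_l-\rho D_l$ successively for $l=2,\dots,k$ gives
$$r_1h=\hat g^TD_k\hat U\cdots D_2\hat Uh-\sum_{l=2}^kr_l\rho D_lp_l .$$
Combining these identities with (7), (9) and (10), we obtain
$$|\varphi'(0)|\ge\Big(\frac{24}{25}-\frac1{\sqrt{12}}-\frac14-\frac14\Big)v>\frac v6 .$$
By Cauchy's estimate, $|\varphi(\zeta)|>v/6$ for some $|\zeta|=1$.

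The resolvent identity gives $f_{Z'}=\hat f+\zeta U_{Z'}\rho h$. Together with (7), this yields $\|D_2^\rho f_{Z'}\|\le2\nu$. The new configuration therefore has score at least
$$25^{1-k}\,\frac{v/6}{\sqrt{2\nu}}=\frac{25}{6\sqrt2}\,\Theta>\Theta .$$
This contradiction proves the claim.

*Step 5: conclusion.* For a maximiser of length $1$, (5) shows that $v$ is the modulus of the derivative at zero of $\zeta\mapsto T(Z+\zeta D_1)$. Cauchy's estimate gives $v\le\kappa$. Since $v\le2\nu$,
$$\Theta\le\sqrt{2v}/25\le\sqrt{2\kappa}/25 .$$
For the matrices in the statement, the configuration $(0,D_1/2,\dots,D_k/2)$ has $\nu\le1/2$ and score at most $\Theta$. Hence
$$2^{-k}|g^TD_kU\cdots UD_1f|\le25^{k-1}\sqrt\kappa .\qquad∎$$

**Proof of Theorem 2:**

**(a)** Diagonal matrices commute, so
$$G^T(I+ZU)^{-1}y=G^T\Omega^{-1}\,(I+Z\Omega U\Omega^{-1})^{-1}\,\Omega y .$$
The Neumann series gives the bound. It also holds for complex $Z$.

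**(b)** Replacing $(U,G,a)$ by $(\Omega U\Omega^{-1},\Omega^{-1}G,\Omega a)$ changes neither $\sigma$ nor $\psi$. Choose $\Omega$ nearly optimal for $\psi(\lambda)$, divide $U$ by $\lambda$, and normalise $G$ and $a$. The cases $G=0$ and $a=0$ are trivial. It then suffices to prove the following statement:

> If $\|U\|\le1$, $\|G\|=\|a\|=1$, $\theta>0$ and $\sigma(1/2)\le\theta^4$, then $\psi(600)\le4\theta$.

*From real to complex uncertainty.* Fix a real $y$ with $|y|\le a$ and a real unit vector $\xi$. Put $g=G\xi$ and $T_1(Z)=g^T(I+ZU)^{-1}y$. When $\|Z\|\le1/2$, we have $|T_1(Z)|\le2$ for complex $Z$ and $|T_1(Z)|\le\theta^4$ for real $Z$.

Let $Z$ be complex with $\|Z\|\le1/6$. On the half-disc of (F3),
$$\|\operatorname{Re}Z+\zeta\operatorname{Im}Z\|\le\sqrt{1+R^2}/6<1/2 .$$
Applying (F3) to $\zeta\mapsto T_1(\operatorname{Re}Z+\zeta\operatorname{Im}Z)$ gives $|T_1(Z)|\le\sqrt2\,\theta^2$.

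*From one multiplier to many.* With $U'=-U/3$,
$$T_1(Z/3)=g^Ty+g^TZ(I-U'Z)^{-1}U'y .$$
Apply Lemma 3 to $U'$, $f=U'y$ and $\kappa=\sqrt2\,\theta^2$, and maximise over $\xi$. For all real diagonal $D_l$ of norm at most $1$, we obtain
$$\|G^TD_kU\cdots D_1Uy\|\le150^k\theta.\tag{11}$$
This also holds for $k=0$, since $\|G^Ty\|\le\min(1,\theta^4)\le\theta$.

*From multipliers to a scaling.* This step is a finite-dimensional instance of the Maurey–Rubio de Francia factorisation principle; see [21, Thm. 2.3.1]. We include a proof. Define
$$\|y\|_*=\max\Big\{\theta\|y\|,\ \sup\,150^{-k}\|G^TD_kU\cdots D_1UD_0y\|\Big\},$$
where the supremum is over $k\ge0$ and real diagonal $D_0,\dots,D_k$ of norm at most $1$. This is a monotone norm. Its definition and (11) give
$$\|Uy\|_*\le150\|y\|_*,\qquad\|G^Ty\|\le\|y\|_*,\qquad\|a\|_*\le\theta.\tag{12}$$

Consider the semidefinite program
$$\inf\{a^TYa:\ Y\text{ diagonal},\ Y-600^{-2}U^TYU\succeq GG^T\}.\tag{13}$$
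A large multiple of $I$ is strictly feasible. Iterating the constraint shows that every feasible $Y$ is positive semidefinite, so the value is finite. By strong duality, it equals the supremum of $\operatorname{tr}(G^TXG)$ over all $X\succeq0$ such that
$$X_{ee}=a_e^2+600^{-2}(UXU^T)_{ee}\quad\text{for every }e .$$

Write such an $X$ as $\sum_ih_ih_i^T$, and put $h=(\sum_ih_i^2)^{1/2}$. Entrywise,
$$h\le a+\frac1{600}\Big(\sum_i(Uh_i)^2\Big)^{1/2}.$$
By (F4) and (12), $\|h\|_*\le\theta+\frac12\|h\|_*$, so $\|h\|_*\le2\theta$. Applying (F4) to $G^T$, with the Euclidean norm on its target, gives
$$\operatorname{tr}(G^TXG)=\sum_i\|G^Th_i\|^2\le(2\|h\|_*)^2\le16\theta^2 .$$

Thus (13) has value at most $16\theta^2$. Adding a small multiple of $I$ preserves feasibility, so we may restrict to $Y\succ0$. Then $\Omega=Y^{1/2}$ satisfies
$$\|\Omega U\Omega^{-1}\|\le600,\qquad\|G^T\Omega^{-1}\|\le1,\qquad\|\Omega a\|^2=a^TYa .$$
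Hence $\psi(600)\le4\theta$.

**(c)** If $\sigma_0\ge\psi(\lambda)$, the claim follows because $\psi$ is nonincreasing. Otherwise put $\psi_j=\psi(600^j\lambda)$. Since $\sigma$ is nondecreasing, (b) gives $\psi_{j+1}\le4\psi_j^{3/4}\sigma_0^{1/4}$. By induction, for $j\ge1$,
$$\psi_j\le4^4\,\psi_0^{(3/4)^j}\sigma_0^{1-(3/4)^j}.$$
Take the least $j$ with $(3/4)^j\le\varepsilon$. Since $(4/3)^{23}>600$, we have $600^j\le600\,\varepsilon^{-23}$. ∎

**Proof of Theorem 3:** Part (i) follows from Lemma 1 and Theorem 2(a).

For (ii), we first show that
$$\psi(4H)^2\le2H^2.\tag{14}$$
The matrix $L^{-1}J$ is nonnegative with row sums at most $H$. So $\Phi=|N|L^{-1}J$ has row sums at most $2H$. Let $\pi$ be the uniform distribution on the members of the groups. For $t>0$, put
$$\mu^T=\pi^TL^{-1}J+t\mathbf 1^T,\qquad\omega^T=\mu^T\sum_{k\ge0}\Big(\frac{\Phi}{4H}\Big)^k,\qquad\Omega=\operatorname{diag}(\omega)^{1/2}.$$
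Then $\omega\ge\mu>0$, $\omega^T\Phi\le4H\omega^T$, and $\|\Omega a\|^2\le\omega^T\mathbf 1\le2(H+t|\mathcal E|)$. By Cauchy–Schwarz,
$$\|\Omega NL^{-1}Jy\|^2\le2H\,\omega^T\Phi\,y^2\le8H^2\|\Omega y\|^2,$$
$$\|G^Ty\|^2\le\pi^T(L^{-1}Jy)^2\le H\mu^Ty^2\le H\|\Omega y\|^2 .$$
The first line gives $\|\Omega U\Omega^{-1}\|\le1+\sqrt8H\le4H$. Letting $t\to0$ proves (14). Theorem 2(c), applied at $4H/\eta$, now gives (ii).

For (iii), parts (i) and (ii) show that the first and third conditions are equivalent. Suppose that $\Delta_{K_0}\to0$, and let $K>K_0$. In each network, choose admissible $c',u$ and a unit vector $\xi$ with $\xi^TQx^*(c',u)=\sqrt{\Delta_K}$. Put
$$c^{(t)}=c\,(c'/c)^t,\qquad \varphi(t)=\xi^TQx^*(c^{(t)},u).$$

By Markov's inequality, the nominal walk reaches node $0$ within $\ell=\lceil2H\rceil$ steps with probability at least $1/2$. For $t\in[0,1]$, the normalised weights $c^{(t)}$ are at least $c/K$. Their horizon is therefore at most $2\ell K^\ell$.

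Apply (14) and the complex Neumann series, taking the normalised $c^{(t)}$ as nominal weights. This shows that the functions $\varphi$ are analytic and uniformly bounded on a fixed complex neighbourhood of $[0,1]$. They tend to zero on $[0,\log K_0/\log K]$. By Vitali's theorem, $\varphi(1)\to0$, that is, $\Delta_K\to0$. ∎

**Proof of Theorem 4:** We reduce from Set Splitting with sets of size two or three, which is NP-complete [22, SP4]. Given $M$ such sets, the question is whether their elements can be two-coloured with no monochromatic set. By repeating sets, we may assume that $M\ge2$ is a power of two.

*Directed model.* A *switch* is a non-stubborn agent that listens to two agents with equal nominal weights. Its share on either one can be any number in $[\alpha,1-\alpha]$, where $\alpha=1/(K+1)$. Different switches are independent.

A *selector* between agents $p$ and $q$ is a grid of switches $(i,j)$ with $0\le i,j<\ell$. The switch $(i,j)$ listens to $(i+1,j)$ and $(i,j+1)$, where $(\ell,j)$ means $p$ and $(i,\ell)$ means $q$. Its output is the opinion of $(0,0)$, which always lies between $x_p$ and $x_q$. By Hoeffding's inequality, biasing all switches the same way brings the output within $\delta$ of either value when $\ell=O_K(\log(1/\delta))$.

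A *stage* with inputs $p,q$ has three layers:

1. Each element has a selector between $p$ and $q$.
2. Each set has two copies. Each copy selects among the elements of the set, using at most two selectors.
3. Two complete binary trees of switches average the first copies and the second copies. Their roots $p',q'$ are the outputs.

If a splitting exists, the switches can be set so that $|x_{p'}-x_p|\le3\delta$ and $|x_{q'}-x_q|\le3\delta$.

If no splitting exists, colour the elements by whether their opinions are at least $(x_p+x_q)/2$. Some set is monochromatic, so both its copies lie on the same side of this midpoint. Each leaf has a share at least $\gamma=\alpha^{\log_2M}$ in its root, and all opinions in the stage lie between $x_p$ and $x_q$. Hence, for all admissible weights,
$$|x_{p'}-x_{q'}|\le(1-\gamma/2)\,|x_p-x_q| .$$

Chain $r=\lceil(2/\gamma)\ln(1/\varepsilon)\rceil$ stages, starting from two fully stubborn agents, and take $\delta=1/(60r)$. The group is the last pair of outputs. The construction has polynomial size for fixed $K$. The largest possible gap within the group is at least $1.9$ if a splitting exists, and at most $2\varepsilon$ otherwise. The variance is one quarter of the squared gap.

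*Undirected model.* Number the $n$ agents so that each listens only to earlier ones. Replace the links of agent $i$, including any anchor link, by undirected edges of nominal weight $t^{-i}$, where $t=\lceil100n^2K/\varepsilon\rceil$. Each edge comes from exactly one link, so the admissible weight factors correspond in the two models.

A final opinion is the expected initial opinion at the anchor through which the random walk exits. At each step, the undirected walk uses an edge backwards with probability at most $nK/t$. Otherwise it moves as the directed walk does, and that walk takes at most $n$ steps. So each final opinion differs from its directed counterpart by at most $2n^2K/t\le\varepsilon/50$.

In both models, therefore, $\Delta_K\ge1/2$ when a splitting exists, and $\Delta_K\le\varepsilon$ otherwise. ∎

## REFERENCES

[1] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, pp. 193–206, 1990.

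[2] A. Shrinate, T. Tripathy, and L. Behera, "Topological conditions for echo chamber formation under the FJ model: A cluster consensus-based approach," arXiv:2603.14298, 2026.

[3] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, pp. 1–27, 2013.

[4] G. Como and F. Fagnani, "From local averaging to emergent global behaviors: The fundamental role of network interconnections," *Syst. Control Lett.*, vol. 95, pp. 70–76, 2016.

[5] A. Shrinate and T. Tripathy, "Opinion clustering under the Friedkin-Johnsen model: Agreement in disagreement," arXiv:2509.11045, 2025.

[6] L. Yao, D. Xie, and J. Zhang, "Cluster consensus of opinion dynamics with stubborn individuals," *Syst. Control Lett.*, vol. 165, p. 105267, 2022.

[7] J. Gaitonde, J. Kleinberg, and É. Tardos, "Adversarial perturbations of opinion dynamics in networks," arXiv:2003.07010, 2020.

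[8] N. Theologis, E. Pitoura, E. Terzi, and P. Tsaparas, "Robust opinion maximization," arXiv:2610.41418, 2026.

[9] U. Chitra and C. Musco, "Understanding filter bubbles and polarization in social networks," arXiv:1906.08772, 2019.

[10] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, vol. 29, pp. 71–109, 1993.

[11] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, pp. 714–724, 1994.

[12] J. A. Ball, G. J. Groenewald, and S. ter Horst, "Bounded real lemma and structured singular value versus diagonal scaling: The free noncommutative setting," arXiv:1408.0519, 2014.

[13] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," arXiv:1508.04983, 2015.

[14] S. Treil, "The gap between complex structured singular value μ and its upper bound is infinite," preprint, math.brown.edu/~treil/papers/mu/mu1.pdf.

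[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[16] D. B. Szyld, "The many proofs of an identity on the norm of oblique projections," *Numer. Algorithms*, vol. 42, pp. 309–323, 2006.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*. Springer, 1979.

[19] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, pp. 16–30, 1979.

[20] J. Ghaderi and R. Srikant, "Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate," *Automatica*, vol. 50, pp. 3209–3215, 2014.

[21] N. J. Kalton, E. Lorist, and L. Weis, "Euclidean structures and operator theory in Banach spaces," *Mem. Amer. Math. Soc.*, 2023; arXiv:1912.09347.

[22] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.
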